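# Worst-Case Ratios Between Relaxations of the Capacitated Plant Location Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cornuéjols, Sridharan and Thizy showed that the usual relaxations of the Capacitated Plant Location Problem give seven distinct bounds, and determined which of them dominate which. We ask by how much one of these bounds, or the optimum value, can exceed another. For metric transportation costs and nonnegative fixed costs, with arbitrary demands and capacities, we find the exact worst-case ratio for 55 of the 56 ordered pairs. In particular, without the total demand constraint, dualizing the capacity constraints improves the strong linear programming bound by a factor of at most α = 1.463…, and this constant is best possible. The remaining ratio, that of Van Roy's bound to Nauss's bound, is shown to lie between 1.479 and 1.8. The upper bounds use a recent rounding lemma of Hajiaghayi, Mahdian and Mirrokni. For arbitrary nonnegative costs and at most n ≥ 2 clients, each ratio is 1, infinite, or asymptotic to ln n.

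## 1. Introduction

Exact algorithms for plant location depend on lower bounds, and the stronger bounds usually cost more to compute. To choose among them, one needs to know how much the extra effort can gain.

The Capacitated Plant Location Problem (CPLP) is

$$Z=\min\ \sum_i\sum_j c_{ij}x_{ij}+\sum_j f_jy_j$$

(D) $\quad\sum_j x_{ij}=1$ for every client $i$,

(C) $\quad\sum_i d_ix_{ij}\le s_jy_j$ for every facility $j$,

(B) $\quad x_{ij}\le y_j$ for all $i,j$,

(T) $\quad\sum_j s_jy_j\ge\sum_i d_i$,

(N) $\quad 0\le x_{ij}\le1,\ 0\le y_j\le1$ for all $i,j$,

(I) $\quad y_j$ integer for all $j$.

Throughout, the demands $d_i$ and capacities $s_j$ are positive, $\sum_j s_j\ge\sum_i d_i$, and all costs are nonnegative. An instance is *metric* if $c_{ij}=d_i\,\delta(i,j)$ for a metric $\delta$ on the clients and facilities, which may share locations.

We follow the notation of Cornuéjols, Sridharan and Thizy [6]. A superscript marks deleted constraints and a subscript marks dualized constraints. The convex hull of the points satisfying a list of constraints is written $P(\cdot)$. By [6] and Geoffrion's theorem [7], each of the seven bounds is the minimum of $cx+fy$ under the conditions below.

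| Bound | Conditions |
|---|---|
| $Z^{BI}$ (weak linear program) | (D), (C), (N) |
| $Z^I$ (strong linear program) | (D), (C), (N), (B) |
| $Z'_D$ (Christofides and Beasley [5]) | (D), (C), (N), (B), $\sum_j y_j\ge K$ |
| $Z_C^B$ | (D), (C), (N), $y\in P(INT)$ |
| $Z_D$ (Nauss [16]) | (D), (C), (N), (B), $y\in P(INT)$ |
| $Z_C^T$ | (C), $(x,y)\in P(DINB)$ |
| $Z_C$ (Van Roy [19]) | (C), $(x,y)\in P(DINBT)$ |

We call a set of facilities a *cover* if it satisfies (T). Thus $y\in P(INT)$ means that $y$ is a convex combination of covers. The number $K$ is the least cardinality of a cover.

Theorem 1 of [6] reduces 41 relaxations to these values and $Z$. It shows that

$$Z^{BI}\le Z^I\le Z'_D\le Z_D\le Z_C\le Z,\qquad Z^{BI}\le Z_C^B\le Z_D,\qquad Z^I\le Z_C^T\le Z_C, \tag{1.1}$$

and that no other pair is ordered, except by transitivity. It does not limit the size of the differences. The question is most pressing for $Z_C^T$ and $Z_C$, which are strongly NP-hard to compute, whereas $Z^I$ takes polynomial time and $Z_D$ pseudo-polynomial time [6]. We prove that every metric instance satisfies

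$$Z_C^T\le\alpha Z^I\qquad\text{and}\qquad Z_C\le\tfrac95 Z_D, \tag{1.2}$$

where $\alpha=1.463\ldots$ is the root of $\alpha=1+2e^{-\alpha}$.

The closest earlier work concerns the uncapacitated problem, where $Z_C^T=Z_C=Z$ and $Z_D=Z^I$. There the instances of Guha and Khuller [8] have $Z/Z^I$ arbitrarily close to $\alpha$. Hajiaghayi, Mahdian and Mirrokni [9] proved the matching inequality $Z\le\alpha Z^I$, building on OpenAI's analysis [17] of the iterative rounding of Byrka et al. (see [2]). The first inequality of (1.2) extends their bound to arbitrary capacities.

With capacities, $Z/Z^I$ is unbounded [18], and the gap survives several strengthenings of the linear program [13]. An, Singh and Svensson [1] obtained a bounded gap for metric instances from a different relaxation. Further decomposition bounds are studied by Chen and Guignard [4] and by Klose and Drexl [12]. We know of no earlier constant bound on $Z_C^T/Z^I$ or $Z_C/Z_D$ for general capacities.

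Section 2 gives the table of worst-case ratios for metric instances. One might expect $\alpha$ to be the right constant in both parts of (1.2), but we show that the second constant exceeds 1.479. Its exact value is the one entry that we leave undetermined. Section 3 contains the rounding arguments behind (1.2). Section 4 treats costs that need not be metric.

## 2. Worst-Case Strength of the Relaxations

For two values $X,Y$ in (1.1), let $\rho(X,Y)$ be the least $\gamma$ such that $X\le\gamma Y$ for all metric instances, or $\infty$ if there is no such $\gamma$.

**Theorem 1** *The values $\rho(X,Y)$ are as follows, where $1.479<\beta\le 9/5$.*

| $X$ (row), $Y$ (column) | $Z^{BI}$ | $Z^I$ | $Z'_D$ | $Z_C^B$ | $Z_D$ | $Z_C^T$ | $Z_C$ | $Z$ |
|---|---|---|---|---|---|---|---|---|
| $Z^{BI}$ | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| $Z^I$ | ∞ | 1 | 1 | ∞ | 1 | 1 | 1 | 1 |
| $Z'_D$ | ∞ | ∞ | 1 | ∞ | 1 | ∞ | 1 | 1 |
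| $Z_C^B$ | ∞ | ∞ | ∞ | 1 | 1 | ∞ | 1 | 1 |
| $Z_D$ | ∞ | ∞ | ∞ | ∞ | 1 | ∞ | 1 | 1 |
| $Z_C^T$ | ∞ | α | α | ∞ | α | 1 | 1 | 1 |
| $Z_C$ | ∞ | ∞ | ∞ | ∞ | β | ∞ | 1 | 1 |
| $Z$ | ∞ | ∞ | ∞ | ∞ | ∞ | ∞ | ∞ | 1 |

*The infinite entries already occur on a line, with at most two clients and three facilities.*

**Proof:** The entries 1 follow from (1.1) and the instance with one client, one facility, $d=s=f=1$ and $c=0$, in which all eight values equal 1.

The ratio $\rho(X,Y)$ cannot decrease when $X$ moves up or $Y$ moves down in (1.1). It therefore suffices to prove (1.2) together with

$$\rho(Z^I,Z_C^B)=\rho(Z'_D,Z_C^T)=\rho(Z_C^B,Z'_D)=\rho(Z_C^B,Z_C^T)=\rho(Z,Z_C)=\infty, \tag{2.1}$$

$$\rho(Z_C^T,Z_D)\ge\alpha, \tag{2.2}$$

$$\rho(Z_C,Z_D)>1.479. \tag{2.3}$$

Lemma 1 reduces (1.2) to a rounding statement, which is Theorem 2 of the next section. Lemma 2 gives (2.1)–(2.3). □

For multipliers $v\ge0$ and a nonempty set $S$ of facilities, put

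$$g_j=f_j-s_jv_j,\qquad \bar c_{ij}=c_{ij}+d_iv_j,\qquad L(v,S)=g(S)+\sum_i\min_{j\in S}\bar c_{ij},$$

where $g(S)=\sum_{j\in S}g_j$. By the definition of the Lagrangian duals,

$$Z_C^T=\max_{v\ge0}\ \min_{S\ne\emptyset}L(v,S),\qquad Z_C=\max_{v\ge0}\ \min_{S\text{ a cover}}L(v,S). \tag{2.4}$$

Some $g_j$ may be negative, so an approximation guarantee for the uncapacitated problem does not apply directly to the inner minimum. We treat those facilities separately.

Fix $v\ge0$ and a point $(x,y)$ satisfying (D), (C), (N) and (B). Define

$$J_0=\{j:g_j\le0\},\qquad J_1=\{j:g_j>0\},$$

$$G=\sum_{j\in J_1}g_jy_j,\qquad W_k=\sum_i\sum_{j\in J_k}\bar c_{ij}x_{ij}\quad(k=0,1).$$

For $Q\subseteq J_1$ with $J_0\cup Q\neq\emptyset$, let $W(Q)=\sum_i\min_{j\in J_0\cup Q}\bar c_{ij}$. We call such a set $Q$ a *$\gamma$-rounding* if

$$g(Q)+W(Q)\le\gamma\,(G+W_1)+W_0. \tag{2.5}$$

The coefficient 1 on $W_0$ is what allows the multipliers to cancel in the next lemma.

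**Lemma 1** *If $\gamma\ge1$ and $Q$ is a $\gamma$-rounding, then $L(v,J_0\cup Q)\le\gamma\,(cx+fy)$. The instance need not be metric.*

**Proof:** Put $w_j=g_jy_j+\sum_i\bar c_{ij}x_{ij}$. By (C),

$$w_j=f_jy_j+\sum_ic_{ij}x_{ij}-v_j\Big(s_jy_j-\sum_id_ix_{ij}\Big)\le f_jy_j+\sum_ic_{ij}x_{ij},$$

and the last expression is nonnegative. For $j\in J_0$ we have $g_j\le g_jy_j$. Hence

$$L(v,J_0\cup Q)=g(J_0)+g(Q)+W(Q)\le\sum_{j\in J_0}w_j+\gamma\sum_{j\in J_1}w_j\le\gamma\,(cx+fy).\qquad\square$$

**Lemma 2** *Statements (2.1)–(2.3) hold.*

**Proof:** Let $0<\varepsilon<1/2$. Four instances on a line give (2.1). The last three are variations on the classical example for $Z/Z^I$ [18].

(a) Place a client of demand 1 and a facility at each of two points at distance 1, with $f=(0,1)$ and $s=(2,1/\varepsilon)$. Then $Z^I\ge1$, since $y_2+x_{21}\ge1$ by (B) and (D). The vector $y=(1,\varepsilon)$ lies in $P(INT)$, and it satisfies (C) when each client is served locally. So $Z_C^B\le\varepsilon$.

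(b) Place one client of demand 1 and two facilities at a single point, with $f=(0,1)$ and $s=(1-\varepsilon,1/2)$. Then $K=2$, so $Z'_D=1$. Give weight $1-2\varepsilon$ to the point $y=x=(1,0)$ and weight $2\varepsilon$ to the point $y=(1,1)$, $x=(\frac12,\frac12)$. This combination satisfies (C), so $Z_C^T\le2\varepsilon$.

(c) Change $s_2$ to 1 in (b). Every cover contains facility 2, so $Z_C^B=1$. Give weight $1-\varepsilon$ to $y=x=(1,0)$ and weight $\varepsilon$ to $y=(1,1)$, $x=(0,1)$. This combination satisfies (C), and now $K=1$. So $Z'_D\le\varepsilon$ and $Z_C^T\le\varepsilon$.

(d) Add to (c) a facility of capacity 1 and fixed cost 0 at distance $1/\varepsilon$. Opening it in both points of (c) makes them satisfy (T), so $Z_C\le\varepsilon$. A feasible solution of CPLP either opens facility 2 or ships at least $\varepsilon$ from the new facility. So $Z\ge1$.

For (2.2) we use the construction of Guha and Khuller [8]. Fix $F>0.4$ and a large integer $r$ divisible by 3. There are $r^2$ facilities, called *ordinary*, each of capacity 1 and fixed cost $F/r$. There is one client for each $r$-subset of them. The clients have equal demands with sum 1. A client is at distance 1 from the facilities in its subset and at distance 3 from the others. Any two clients, and any two facilities, are at distance 2. These distances form a metric.

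Set $y_j=1/r$, and set $x_{ij}=1/r$ on the subset of client $i$. This point satisfies (D), (C) and (B), and $y$ is an average of covers. Thus $Z_D\le1+F$.

Opening $tr$ ordinary facilities and using the nearest one costs $Ft+1+2p$, where $p$ is the fraction of $r$-subsets that contain no open facility. For $t\le10$ and large $r$,

$$p\ge\Big(1-\frac t{r-1}\Big)^r=e^{-t}-o(1),$$

uniformly in $t$ as $r\to\infty$. For $t>10$ the cost exceeds 4. So the cost is always at least

$$\min\{4,\Phi(t)\}-o(1),\qquad\text{where }\Phi(t)=Ft+1+2e^{-t}. \tag{2.6}$$

Take $F=2e^{-\alpha}=\alpha-1$. The convex function $\Phi$ has minimum $\Phi(\alpha)=\alpha(1+F)<4$. Setting $v=0$ in (2.4) gives $Z_C^T\ge\alpha(1+F)-o(1)$, which proves (2.2).

For (2.3), take $F=2e^{-4/3}$ instead, and put $F'=2e^{-7/3}$ and $k=7r/3$. Add a site at distance 3 from all earlier points. At this site place

- a client of demand $2k$,
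- a facility $j_1$ of capacity $k+1$ and fixed cost 0,
- a facility $j_2$ of capacity $2k+1$ and fixed cost $F'$.

The total demand is $2k+1$. Every cover therefore contains $j_2$ or at least $k$ ordinary facilities.

Consider the random cover that is $\{j_1,j_2\}$ with probability $4/7$, and otherwise consists of $j_1$ and a uniformly chosen set of $k$ ordinary facilities. Its mean has $y_{j_1}=1$, $y_{j_2}=4/7$, and $y_j=1/r$ for ordinary $j$. Serve the old clients as before. Serve the fractions $3/7$ and $4/7$ of the new client from $j_1$ and $j_2$ respectively. Then (D), (C) and (B) hold, so

$$Z_D\le1+F+\tfrac47F'.$$

The new site offers the old clients no distance below 3. Hence (2.6) still bounds from below the cost of the old clients and the ordinary facilities, including when $t=0$. Now $\Phi$ has minimum $\Phi(4/3)=1+\frac73F$, and for $t\ge7/3$ we have $\Phi(t)\ge\Phi(7/3)=1+\frac73F+F'$. So a cover $S$ of either kind has $L(0,S)\ge1+\frac73F+F'-o(1)$. Therefore

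$$\rho(Z_C,Z_D)\ \ge\ \frac{1+\frac73F+F'}{1+F+\frac47F'}=\frac{2.42406\ldots}{1.63801\ldots}>1.479.\qquad\square$$

## 3. Rounding Results

In this section the instance is metric. As in Section 2, we fix $v\ge0$ and a point $(x,y)$ satisfying (D), (C), (N) and (B).

**Theorem 2**

*(a) There is an $\alpha$-rounding.*

*(b) If $y\in P(INT)$, there is a $\frac95$-rounding $Q$ such that $J_0\cup Q$ is a cover.*

To obtain (1.2), apply (a) to an optimal point for $Z^I$ and (b) to an optimal point for $Z_D$. Since $v$ is arbitrary, Lemma 1 and (2.4) give the two inequalities. Parts (a) and (b) are proved in Lemmas 5 and 6, from a random set constructed in Lemma 4.

We first absorb the multipliers into the distances, a device used for soft capacities by Jain and Vazirani [11]. Put $v_p=0$ when $p$ is a client, and define $\bar\delta(p,p')=\delta(p,p')+v_p+v_{p'}$ for $p\ne p'$. Then $\bar\delta$ is a metric and $\bar c_{ij}=d_i\bar\delta(i,j)$.

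Following [9], let

$$A(\theta)=1+2\int_0^1(1-e^{-t\theta})\,dt\qquad(0\le\theta\le1).$$

This function is increasing and concave, with $A(0)=1$ and $A(1)=1+2/e$. For a client $i$, a vector $u\ge0$ indexed by the facilities and a number $b\ge0$, write

$$\mu(u)=\sum_ju_j,\qquad V_i(u)=\sum_ju_j\bar\delta(i,j),$$

$$\phi_{i,\theta}(u,b)=\big[A(\theta)+A'(\theta)(\mu(u)-\theta)\big]V_i(u)+(1-\mu(u))\,b.$$

**Lemma 3** (Hajiaghayi, Mahdian and Mirrokni [9]) *Let $U$ be a set of facilities, let $z\in(0,1]^U$ satisfy $\sum_jz_j\ge1$, and let $\theta\in[0,1]$. There are numbers $q_{hj}\in[0,1]$, for $h,j\in U$, with*

$$q_{jj}=1,\qquad\sum_hz_hq_{hj}=1\qquad(j\in U), \tag{3.1}$$

*that have the following property. For every client $i$, every $u$ with $0\le u\le z$ and $\mu(u)\le1$, and every $b\ge0$, there are vectors $u^h$ with $0\le u^h_j\le u_j(1-q_{hj})$ such that*

$$\sum_hz_h\Big[\phi_{i,\theta}\big(u^h,\min\{b,\bar\delta(i,h)\}\big)-\phi_{i,\theta}(u,b)\Big]\le K_0(\theta)\,(\mu(u)-\theta)\,V_i(u). \tag{3.2}$$

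*The number $K_0(\theta)$ depends only on $\theta$.*

This is Corollary 3.6 of [9], with the coefficients of its Section 3.2 and with numerical error zero. It rests on the comparison inequality of [17]. The algorithm in [9] starts from $\mu(u)=1$ and a particular $b$, but the one-step estimate (Lemma 3.3 there) needs only the hypotheses above, and the terms in $b$ cancel in its proof.

We run the process of [9] from a state in which $J_0$ is already open. We also prove an additional property of the process, (3.5), which will let us handle (T).

**Lemma 4** *There is a random set $O\subseteq J_1$, with $J_0\cup O\ne\emptyset$, such that*

$$\Pr[j\in O]=y_j\qquad(j\in J_1), \tag{3.3}$$

$$E\,W(O)\le W_0+(1+2/e)\,W_1, \tag{3.4}$$

$$E\prod_{j\in O}(1-a_j)\le\frac1{1+\sum_{j\in J_1}a_jy_j}\qquad\text{for every }a\in[0,1]^{J_1}. \tag{3.5}$$

**Proof:** A state consists of a set $O$, a vector $z$ on $J_1$, and a vector $u_i$ for each client, with $0\le u_i\le z$ and $\mu(u_i)\le1$. Initially $O=\emptyset$, $z_j=y_j$ and $u_{ij}=x_{ij}$ for $j\in J_1$. Let $b_i$ be the $\bar\delta$-distance from $i$ to $J_0\cup O$, or $\max_j\bar\delta(i,j)$ if that set is empty.

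Write $\mu_i=\mu(u_i)$, $V_i=V_i(u_i)$ and $V=\sum_id_iV_i$. Let $\theta^*=\sum_id_i\mu_iV_i/V$, with $\theta^*=0$ if $V=0$. For every $\theta$,

$$\sum_id_i\phi_{i,\theta}(u_i,b_i)=\big[A(\theta)+A'(\theta)(\theta^*-\theta)\big]V+\sum_id_i(1-\mu_i)b_i.$$

By concavity of $A$, this is smallest at $\theta=\theta^*$, where it equals

$$\Psi=A(\theta^*)V+\sum_id_i(1-\mu_i)b_i.$$

Initially $V=W_1$, and $(1-\mu_i)b_i\le\sum_{j\in J_0}x_{ij}\bar\delta(i,j)$ by (D). So initially $\Psi\le W_0+(1+2/e)W_1$.

While $Y=\sum_jz_j\ge1$, perform the following *regular step*. Apply Lemma 3 to the support of $z$ with $\theta=\theta^*$. Choose $h$ with probability $z_h/Y$ and add it to $O$. Replace each $z_j$ by $z_j(1-q_{hj})$ and each $u_i$ by $u_i^h$. This gives a new state with $z_h=0$, so there are finitely many regular steps.

When $Y<1$, perform a *last step*. Add at most one facility to $O$, choosing $h$ with probability $z_h$, and set $z=0$. If $J_0$ is empty, then $Y\ge1$ initially by (D) and (B). Hence $J_0\cup O$ is nonempty at the end.

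By (3.1), a regular step opens $j$ with probability $z_j/Y$ and decreases $z_j$ by $z_j/Y$ in expectation. The last step opens $j$ with probability $z_j$ and decreases $z_j$ by the same amount. So $\mathbf 1[j\in O]+z_j$ is a martingale, which proves (3.3).

Multiply (3.2) by $d_i$ and sum over the clients. The right side vanishes by the choice of $\theta^*$, and recomputing $\theta^*$ after the step can only lower the potential. Hence $\Psi$ does not increase in expectation in a regular step. After the last step, the expected distance from $i$ to $J_0\cup O$ is

$$b_i-\sum_hz_h\big(b_i-\bar\delta(i,h)\big)^+\le b_i-\sum_hu_{ih}\big(b_i-\bar\delta(i,h)\big)=V_i+(1-\mu_i)b_i,$$

in terms of the state just before that step. Since $A\ge1$, the sum of these bounds with weights $d_i$ is at most $\Psi$. This proves (3.4).

For (3.5), put $w=\sum_ja_jz_j$ and

$$M=\frac1{1+w}\prod_{j\in O}(1-a_j).$$

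A regular step that opens $h$ changes $w$ to a value $w_h\in[0,w]$, and $\sum_hz_h(w-w_h)=w$ by (3.1). Moreover

$$\frac{1-a_h}{1+w_h}-\frac1{1+w}=\frac{w-w_h}{(1+w)(1+w_h)}-\frac{a_h}{1+w_h}\le\frac{w-w_h-a_h}{1+w}.$$

The sum of the right side with weights $z_h$ is zero, so $M$ does not increase in expectation. The same holds in the last step, because $1-w\le1/(1+w)$. Comparing the final and initial values of $M$ gives (3.5). □

The next step is augmentation, which goes back to [8] and [15] and is used in randomized form in [9]. We check that it keeps the coefficient of $W_0$ equal to 1.

**Lemma 5** *Part (a) of Theorem 2 holds.*

**Proof:** Give each $j\in J_1$ an exponential clock of rate $y_j$, independent of the other clocks and of $O$. Let $O_t$ consist of $O$ and the facilities whose clocks have rung by time $t$. Let $b_i(t)$ be the $\bar\delta$-distance from $i$ to $J_0\cup O_t$. Then

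$$\frac d{dt}E\,b_i(t)=-E\sum_{j\in J_1}y_j\big(b_i(t)-\bar\delta(i,j)\big)^+\le-E\sum_{j\in J_0\cup J_1}x_{ij}\big(b_i(t)-\bar\delta(i,j)\big).$$

The inequality uses (B) for $j\in J_1$, and $b_i(t)\le\bar\delta(i,j)$ for $j\in J_0$. Summing with weights $d_i$ and using (D), we get

$$\frac d{dt}E\,W(O_t)\le-\big(E\,W(O_t)-W_0-W_1\big).$$

With (3.4), this gives $E\,W(O_t)\le W_0+(1+2e^{-1-t})W_1$. Also $E\,g(O_t)\le(1+t)G$ by (3.3). At $t=\alpha-1$ both coefficients equal $\alpha$, so some outcome of $O_t$ is an $\alpha$-rounding. □

For part (b) we must extend $J_0\cup O$ to a cover. Adding a whole cover may cost $G$. We show that the capacity already in $O$ saves a fifth of this amount on average. For $Q\subseteq J_1$, define the missing capacity and the completion cost by

$$R(Q)=\Big(\sum_id_i-\sum_{j\in J_0\cup Q}s_j\Big)^+,\qquad\kappa(Q)=\min\{g(Q'):Q'\subseteq J_1,\ R(Q\cup Q')=0\}.$$

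**Lemma 6** *If $y\in P(INT)$, then $E\,\kappa(O)\le\frac45G$. Consequently part (b) of Theorem 2 holds.*

**Proof:** Since $y\in P(INT)$, there is a random set $S\subseteq J_1$ with $R(S)=0$ and $\Pr[j\in S]=y_j$ for $j\in J_1$. Thus $E\,g(S)=G$. Let $g'\ge g''$ be the costs $g_j$ of the two most expensive members of $S$, a missing member counting as 0. Put $\Gamma=E(g'+g'')$. We prove

$$E\,\kappa(O)\le G-\tfrac13\Gamma, \tag{3.6}$$

$$E\,\kappa(O)\le\tfrac12(G+\Gamma). \tag{3.7}$$

*Proof of (3.6).* Let $p_j=\kappa(\emptyset)-\kappa(\{j\})\ge0$. Then $\kappa(O)\le\kappa(\emptyset)-\max_{j\in O}p_j$, where an empty maximum is 0.

For $t\ge0$ let $N_t=\{j\in J_1:p_j>t\}$ and $n_t=|S\cap N_t|$. Apply (3.5) to the indicator vector of $N_t$, and then use Jensen's inequality:

$$\Pr[O\cap N_t\ne\emptyset]\ \ge\ \frac{E\,n_t}{1+E\,n_t}\ \ge\ E\,\frac{n_t}{1+n_t}\ \ge\ \tfrac12\Pr[n_t\ge1]+\tfrac16\Pr[n_t\ge2].$$

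Put $\eta=g(S)-\kappa(\emptyset)\ge0$. For $j\in S$ we have $\kappa(\{j\})\le g(S)-g_j$, and so $p_j\ge g_j-\eta$. Hence $n_t\ge1$ for $0\le t<g'-\eta$, and $n_t\ge2$ for $0\le t<g''-\eta$. Integrating over $t$ gives

$$E\max_{j\in O}p_j\ \ge\ E\big[\tfrac12(g'-\eta)+\tfrac16(g''-\eta)\big]\ \ge\ \tfrac13\Gamma-E\,\eta.$$

Since $\kappa(\emptyset)+E\,\eta=G$, this proves (3.6).

*Proof of (3.7).* We first claim that every fixed $Q\subseteq J_1$ satisfies

$$E\,R(Q\cup O)\le\tfrac12R(Q). \tag{3.8}$$

We may assume $R(Q)>0$. Put $a_j=\min\{1,s_j/R(Q)\}$ for $j\in J_1\setminus Q$, and $a_j=0$ for $j\in Q$. Every outcome of $S$ has $\sum_{j\in S}a_j\ge1$, so $\sum_ja_jy_j\ge1$. This is the knapsack cover inequality of [3]. Furthermore

$$\frac{R(Q\cup O)}{R(Q)}\le\Big(1-\sum_{j\in O}a_j\Big)^+\le\prod_{j\in O}(1-a_j).$$

So (3.8) follows from (3.5).

Now fix an outcome of $S$, and take expectations over $O$ only. For $j\in S$ put $\hat g_j=\min\{g_j,g''\}$, so that $\hat g(S)=g(S)-g'+g''$. Number the members of $S$ as $1,\dots,m$ in nondecreasing order of $\lambda_j=\hat g_j/s_j$, and set $\lambda_0=0$. For $0\le j\le m$ let $Q_j=\{1,\dots,j\}$ and $r_j=R(O\cup Q_j)$. Note that $r_m=0$.

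Let $\ell$ be the first index with $r_\ell=0$, and let $Q'=Q_\ell\setminus O$. Then $\kappa(O)\le g(Q')$. Every $j\in Q'$ other than $\ell$ satisfies $r_{j-1}-r_j=s_j$, and facility $\ell$ has truncated cost at most $g''$. Therefore

$$\hat g(Q')\le g''+\sum_{j=1}^m\lambda_j(r_{j-1}-r_j)=g''+\sum_{j=1}^m(\lambda_j-\lambda_{j-1})\,r_{j-1}.$$

Apply (3.8) to each term of the last sum, and sum by parts again:

$$E\,\hat g(Q')\le g''+\tfrac12\sum_{j=1}^m\lambda_j\big(R(Q_{j-1})-R(Q_j)\big)\le g''+\tfrac12\hat g(S).$$

Since $g(Q')\le\hat g(Q')+g'-g''$, we obtain $E\,\kappa(O)\le\frac12\big(g(S)+g'+g''\big)$. Averaging over the outcomes of $S$ proves (3.7).

Adding (3.6) and (3.7) with weights $3/5$ and $2/5$ gives $E\,\kappa(O)\le\frac45G$.

Finally, let $Q$ be $O$ together with a cheapest completion. Then $J_0\cup Q$ is a cover and $W(Q)\le W(O)$. By (3.3) and (3.4),

$$E\,[g(Q)+W(Q)]\le\tfrac95G+(1+2/e)W_1+W_0.$$

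As $1+2/e<9/5$, some outcome of $Q$ is a $\frac95$-rounding. □

This completes the proofs of Theorems 1 and 2.

## 4. General Transportation Costs

We now drop the metric assumption. Define $\rho_n(X,Y)$ in the same way as $\rho(X,Y)$, but over all instances with nonnegative costs and at most $n$ clients. Let $H_n=1+\frac12+\dots+\frac1n$.

**Theorem 3** *Every instance with nonnegative costs and at most $n$ clients satisfies*

$$Z_C^T\le H_nZ^I,\qquad Z_C\le(H_n+1)Z_D. \tag{4.1}$$

*For $n\ge2$, the entries 1 and ∞ of Theorem 1 also give $\rho_n$. For each of the other four pairs, $\rho_n=(1+o(1))\ln n$ as $n\to\infty$.*

**Proof:** The entries 1 and ∞ follow from (1.1) and the instances already given. For the other four pairs it suffices, by (1.1), to prove (4.1) and $\rho_n(Z_C^T,Z_D)\ge(1-o(1))\ln n$.

For (4.1), fix $v$ and $(x,y)$ as in Section 2. We construct an $H_n$-rounding by the greedy method of Hochbaum [10]. The coefficient 1 on $W_0$ arises as in the analysis of prize-collecting set cover by Könemann, Parekh and Segev [14].

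Start with $J_0$ open and all clients active, and let a time $t$ increase from 0.

- An active client $i$ becomes inactive, with price $\pi_i=t$, as soon as $t\ge\bar c_{ij}$ for some open facility $j$.
- A closed facility $j$ opens as soon as $\sum_{i\text{ active}}(t-\bar c_{ij})^+=g_j$.

Simultaneous events are handled one at a time, deactivations first. Stop when no client is active, and let $Q$ be the set of facilities opened in $J_1$. A client contributes to at most one opening, and its price covers both that contribution and its transportation cost. Hence $g(Q)+W(Q)\le\sum_i\pi_i$.

For $j\in J_0$ we have $\pi_i\le\bar c_{ij}$. For $j\in J_1$, the sum $\sum_{i\text{ active}}(t-\bar c_{ij})^+$ never exceeds $g_j$. Let $X$ be a set of clients and let $\pi$ be the $\ell$-th largest price in $X$. At least $\ell$ clients of $X$ are active at all times before $\pi$, so $\ell\pi\le g_j+\sum_{i\in X}\bar c_{ij}$. Dividing by $\ell$ and summing gives

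$$\sum_{i\in X}\pi_i\le H_n\Big(g_j+\sum_{i\in X}\bar c_{ij}\Big).$$

Take $X=\{i:x_{ij}>\tau\}$ and integrate over $0\le\tau\le y_j$. By (B),

$$\sum_i\pi_ix_{ij}\le H_n\Big(g_jy_j+\sum_i\bar c_{ij}x_{ij}\Big)\qquad(j\in J_1).$$

Summing over all facilities and using (D), we get $\sum_i\pi_i\le H_n(G+W_1)+W_0$. So $Q$ is an $H_n$-rounding.

If $y\in P(INT)$, then $\kappa(Q)\le\kappa(\emptyset)\le G$. Adding a cheapest completion therefore gives an $(H_n+1)$-rounding whose union with $J_0$ is a cover. Lemma 1 and (2.4) now yield (4.1).

For the lower bound we use the standard random set covering instance. Let $r=\lceil\ln n\rceil^2$, and take $r^3$ facilities of fixed cost 1 and capacity $n$. Each of $n$ clients has demand 1 and independently draws a uniform $r$-subset of the facilities. Its transportation cost is 0 on that subset and $r^3$ elsewhere. The point with all $y_j=1/r$ shows that $Z_D\le r^2$.

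Fix $\varepsilon\in(0,1)$ and let $t=(1-\varepsilon)\ln n$. A given set of at most $tr^2$ facilities is disjoint from a given client's subset with probability at least

$$\Big(1-\frac{tr^2}{r^3-r}\Big)^r=n^{-1+\varepsilon-o(1)}.$$

The probability that some such set meets all $n$ subsets is thus at most $2^{r^3}\exp(-n^{\varepsilon-o(1)})$, which tends to 0. So for large $n$ there is an instance with $L(0,S)\ge tr^2$ for every nonempty $S$. In that instance $Z_C^T\ge(1-\varepsilon)(\ln n)\,Z_D$. □

## 5. Conclusion

Of the 33 comparisons that the order (1.1) does not settle, 29 admit no constant factor, even for very small instances on a line. The other four compare the strongly NP-hard bounds $Z_C^T$ and $Z_C$ with cheaper ones. For arbitrary nonnegative costs these four ratios grow like $\ln n$.

For metric instances they are bounded, whatever the demands and capacities. The strong linear program always gives at least $1/\alpha$ of $Z_C^T$, and no larger fraction can be guaranteed. Nauss's bound always gives at least $5/9$ of Van Roy's. Keeping the total demand constraint in both subproblems makes the worst-case ratio $\beta$ strictly larger than $\alpha$. The exact value of $\beta$, between 1.479 and 1.8, remains open.
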